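# A sharp step size threshold for sampling the Moreau-Yosida approximation of a logistic regression posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida approximation of Atchadé (2015) smooths a posterior distribution by means of the forward-backward envelope, an operation that can destroy log-concavity. We determine the worst-case cost of this loss in logistic regression. Let the step size be $\gamma=\gamma_0/L$, where $L$ is the Lipschitz constant of the score, and let $\mathsf r$ be the effective rank of the design. For every log-concave prior, after a bi-Lipschitz change of variables, the approximate log-density is within $O(\gamma_0^4\mathsf r)$ of a concave function. This order is attained, and the Poincaré constant can be exponential in $\gamma_0^4\mathsf r$. For $n\times n$ designs and $\gamma_0\ge n^{-1/4+\varepsilon}$, which includes the recommended step sizes, sampling the approximation is NP-hard. This holds even when the exact spike-and-slab posterior is essentially a one-dimensional log-concave distribution.

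## 1. Introduction

Priors that encode sparsity are not smooth, which is an obstacle for Markov Chain Monte Carlo (MCMC). Atchadé (2015) proposed to replace the negative log-posterior $h=\ell+P$ by the forward-backward envelope $h_\gamma$ of Patrinos, Stella and Bemporad (2014). The suggested step size is $\gamma=\gamma_0/L$ with $\gamma_0\le 1/4$. It reflects a trade-off in which small steps give accuracy and large steps give easy sampling.

That paper observes that $h_\gamma$ may fail to be convex when $h$ is convex. It names generalized linear models as a field of application, and leaves mixing open. Its simulations concern linear regression, where convexity is preserved. For other models a basic question remains: *can the approximation be much harder to sample than the distribution it replaces, and from which step size on?*

Existing results do not decide this. The error bound of Atchadé (2015) contains a term of order $\gamma_0d$, so it ties the approximation to the target only when $\gamma_0\lesssim 1/d$. The closest work on mixing is Eftekhari, Vargas and Zygalakis (2022). For general smooth convex $\ell$ and targets supported in a ball of radius $R$, they show that $h_\gamma$ is strongly convex at long range. The resulting Langevin contraction rate (their Corollary 5.2) is exponentially small in $R^2/\gamma$. Polynomial guarantees are known for the convex smoothing $\ell+P_\gamma$ (Durmus, Moulines and Pereyra 2018; Xin and Zhang 2026) and for the exact composite target (Liu and Chewi 2026), but these do not concern $h_\gamma$.

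In optimization the loss of convexity is harmless. Themelis, Hermans and Patrinos (2020, Lemma 6) showed that a gradient step, used as a change of variables, makes $h_\gamma$ convex. This is our starting point. It does not settle the sampling problem, because the change of variables has a Jacobian. Sampling is known to be harder than optimization in some other settings (Talwar 2019), and unimodal posteriors can have entropic barriers (Bandeira, Maillard, Nickl and Wang 2022).

### 1.1. Main contribution

We answer the question for logistic regression. The critical step size is $\gamma_0\asymp\mathsf r^{-1/4}$, where $\mathsf r\le\min(n,d)$ is the effective rank of the design.

Theorem 1 bounds the departure from log-concavity by $C\gamma_0^4\mathsf r$, for every design and every convex $P$. Below the threshold, for strongly log-concave priors, it gives a log-Sobolev constant that depends neither on the dimension nor on $1/\gamma$. Theorem 3 shows that the order $\gamma_0^4\mathsf r$ is exact throughout the range above the threshold. Theorem 4 shows that the obstruction affects every sampling algorithm, including under the spike-and-slab prior of Atchadé (2015).

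Section 2 sets up the model. Sections 3 and 4 state the upper and lower bounds, Section 5 discusses their scope, and Section 6 contains the proofs.

### 1.2. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. For $\delta\in\{0,1\}^d$, $\theta_\delta$ is the componentwise product of $\theta$ and $\delta$. Scalar functions act on vectors componentwise, and $e_j$ is a coordinate vector.

For a probability measure $\mu$ on $\mathbb R^d$, $\sigma^2(\mu)$ is the trace of its covariance. We write $C_{\rm P}(\mu)$ and $C_{\rm LS}(\mu)$ for the best constants, over Lipschitz $\varphi$, in
$$\mathrm{Var}_\mu(\varphi)\le C_{\rm P}\int\|\nabla \varphi\|^2d\mu,\qquad \mathrm{Ent}_\mu(\varphi^2)\le 2C_{\rm LS}\int\|\nabla \varphi\|^2d\mu .$$
The first is the relaxation time of the Langevin diffusion. The *defect* of a positive density $\rho$ is
$$\mathsf D(\rho)=\inf_{U\text{ convex}}\ \sup_{\mathbb R^d}\,|\log\rho+U| .$$

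## 2. The approximation in logistic regression

Let $X\in\mathbb R^{n\times d}$ be a nonzero design with rows $x_i$, and let $z\in\{0,1\}^n$. With $\psi(t)=\log(1+e^t)$, the negative log-likelihood is
$$\ell(\theta)=\sum_{i=1}^n\big[\psi(\langle x_i,\theta\rangle)-z_i\langle x_i,\theta\rangle\big].$$
Replacing $(x_i,z_i)$ by $(-x_i,1-z_i)$ leaves $\ell$ unchanged, so we take $z=0$ in the proofs. Put
$$L=\frac{\lambda_{\max}(X'X)}4,\qquad \mathsf r=\frac{\mathrm{Tr}(X'X)}{\lambda_{\max}(X'X)},\qquad \gamma_0=\gamma L .$$
We assume throughout that $0<\gamma_0\le1/2$.

Let $P:\mathbb R^d\to(-\infty,\infty]$ be convex, lower semi-continuous and not identically infinite. Its Moreau envelope is $P_\gamma(t)=\min_x[P(x)+\|x-t\|^2/(2\gamma)]$. With $T(\theta)=\theta-\gamma\nabla\ell(\theta)$, the forward-backward envelope is
$$\begin{aligned}h_\gamma(\theta)&=\min_x\Big[\ell(\theta)+\langle\nabla\ell(\theta),x-\theta\rangle+P(x)+\frac{\|x-\theta\|^2}{2\gamma}\Big]\\&=\ell(\theta)-\frac\gamma2\|\nabla\ell(\theta)\|^2+P_\gamma(T(\theta)).\end{aligned}\tag{1}$$
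We assume that $Z_\gamma=\int e^{-h_\gamma}<\infty$. Since $\|\nabla\ell\|^2\le2L\ell$, this holds whenever $e^{-P_\gamma}$ is integrable. The approximation is $\nu_\gamma(d\theta)=Z_\gamma^{-1}e^{-h_\gamma(\theta)}d\theta$.

The map $T$ is a gradient whose Jacobian matrix has spectrum in $[1/2,1]$. It is therefore a $1$-Lipschitz diffeomorphism with a $2$-Lipschitz inverse. We write $\rho_\gamma$ for the density of $T(\theta)$ under $\nu_\gamma$.

A spike-and-slab prior is given by model weights $\pi_\delta$ and a log-concave slab density $p$. Set $P(\theta|\delta)=-\sum_{j:\delta_j=1}\log p(\theta_j)$ if $\theta=\theta_\delta$, and $P(\theta|\delta)=\infty$ otherwise. Let $\check\Pi$ be the exact posterior of $(\delta,\theta)$. Its Moreau-Yosida approximation is
$$\check\Pi_\gamma(\delta,d\theta)\propto\pi_\delta\,(2\pi\gamma)^{\|\delta\|_0/2}e^{-h_\gamma(\theta|\delta)}d\theta .\tag{2}$$
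The exact conditional $\check\Pi(\cdot|\delta)$ is log-concave. The approximate conditional $\check\Pi_\gamma(\cdot|\delta)$ is $\nu_\gamma$ for $P=P(\cdot|\delta)$, and is the target of the $\theta$-update in a Gibbs sampler.

## 3. Approximate log-concavity

**Theorem 1.** *There is a convex function $U$ on $\mathbb R^d$, not depending on $P$, such that*
$$\sup_{t}\big|\log (Z_\gamma\rho_\gamma(t))+P_\gamma(t)+U(t)\big|\le C\gamma_0^4\,\mathsf r .$$
*In particular $\mathsf D(\rho_\gamma)\le C\gamma_0^4\mathsf r$. If $\gamma_0\le1/8$ and $\gamma_0^4\mathsf r\le1/100$, then the left side can be made zero, and $\rho_\gamma$ is log-concave.*

*Proof.* Section 6.1. ∎

**Corollary 2.** *We have $C_{\rm P}(\nu_\gamma)\le Ce^{C\gamma_0^4\mathsf r}\sigma^2(\nu_\gamma)$. If $P$ is $m$-strongly convex, then*
$$C_{\rm LS}(\nu_\gamma)\le4\,(m^{-1}+\gamma)\,e^{C\gamma_0^4\mathsf r}.$$
*The same bounds hold for $\rho_\gamma$.*

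*Proof.* Section 6.2. ∎

**Remark.**

1. The strongly convex case includes $P(\cdot|\delta)$ with a Gaussian or elastic-net slab, uniformly in $\delta$.
2. By (6) below, $\nabla\log\rho_\gamma$ is $C\sqrt{\mathsf r}/\gamma$-Lipschitz. So the guarantees for Langevin Monte Carlo under a Poincaré inequality (Chewi et al. 2022) apply to $\rho_\gamma$. A draw from $\nu_\gamma$ is then obtained by inverting $T$ with a contracting iteration.

## 4. Bottlenecks and hardness above the threshold

In this section the slab is the Laplace density $p(x)=e^{-2|x|}$. Any other rate is obtained by rescaling $X$.

**Theorem 3.** *Let $\gamma_0\in(0,1/2]$ and $\gamma_0^4n\ge C$. There are an $n\times n$ design with $1\le L\le C$ and a model $\delta$ such that, for $P=P(\cdot|\delta)$ and $\gamma=\gamma_0/L$,*
$$\mathsf D(\rho_\gamma)\ge c\gamma_0^4n,\qquad C_{\rm P}(\nu_\gamma)\ge e^{c\gamma_0^4n}.$$
*At the same time, $\sigma^2(\nu_\gamma)\le Cn^2$ and $C_{\rm P}(\check\Pi(\cdot|\delta))\le Cn^2$.*

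*Proof.* Section 6.4. ∎

Since $\mathsf r\le n$, the worst-case defect is of exact order $\gamma_0^4n$. So is the worst case of $\log(C_{\rm P}(\nu_\gamma)/\sigma^2(\nu_\gamma))$, once $\gamma_0^4n\ge C\log n$.

For the next result we use a weak notion of sampling. An algorithm *samples* $\mu$ if its output can be coupled with a draw from $\mu$ so that the two are within Euclidean distance $1/n$ with probability at least $1/2$.

**Theorem 4.** *Fix $\varepsilon>0$ and $u>1$. Let $\gamma_0(n)$ be rational, computable in time polynomial in $n$, and in $[n^{-1/4+\varepsilon},1/2]$ for large $n$. Consider inputs consisting of a rational $n\times n$ design and a rational $\gamma$ with $\gamma L=\gamma_0(n)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm does either of the following.*

1. *Sample $\check\Pi_\gamma(\cdot|\delta)$ for a given model $\delta$.*
2. *Sample $\check\Pi_\gamma$ when the $\delta_j$ are a priori independent $\mathbf{Ber}(n^{-u})$. This remains so under the promise that the exact posterior gives probability at least $1-Cn^{1-u}$ to a specified model with one variable.*

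*Proof.* Section 6.5. ∎

**Remark.** Here is the mechanism, informally. The envelope replaces each term of $\ell$ by a tangent line, and the nominally inactive coordinates determine the point of tangency. Since $\psi'''\neq0$, each such coordinate can have a mean of order $\gamma^2$. An observation that involves $M^2$ of them, with weights $1/M$, has its point of tangency moved by about $M\gamma^2$. Once $M^2\gg\gamma^{-4}$, such shifts create a double well for an active coordinate. There is room for about $\gamma^4n$ interacting double wells.

## 5. Further discussion

The trade-off between accuracy and ease of sampling is not monotone. Beyond $\gamma_0\asymp\mathsf r^{-1/4}$, more smoothing can make sampling exponentially harder. The choice $\gamma_0=\min\{1/8,(100\mathsf r)^{-1/4}\}$ is computable from the design and makes $\rho_\gamma$ log-concave in every model. It gives no guarantee on mixing across models.

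The lower bounds concern worst-case designs, and we have not optimized their constants. Some designs allow a constant step. For instance, if $\max_i\sum_j|\langle x_i,x_j\rangle|\le2\lambda_{\max}(X'X)$, then $\rho_\gamma$ is log-concave for all $\gamma_0\le1/8$ (Section 6.1, Step 2). We have not determined the behavior for Gaussian designs with $d$ proportional to $n$.

## 6. Appendix: proofs

We use the bounds $0<\psi''\le1/4$, $|\psi'''|\le\min(\psi'',1/10)$ and $|\psi''''|\le\psi''$. The comparison of $\psi'''$ with $\psi''$ is the self-concordance property exploited by Bach (2010).

### 6.1. Proof of Theorem 1

**Step 1: the Jacobian.** For $\eta\in\mathbb R^n$, put $H(\eta)=X'\mathrm{diag}(\psi''(\eta))X$ and
$$F(\eta)=-\log\det(I-\gamma H(\eta)),\qquad S(\eta)=\gamma X(I-\gamma H(\eta))^{-1}X'.$$
Define
$$\ell^\gamma(t)=\sup_\xi\Big[\ell(t+\xi)-\frac{\|\xi\|^2}{2\gamma}\Big].$$
This function is convex, being a supremum of convex functions. If $t=T(\theta)$, the supremum is attained at $t+\xi=\theta$. Hence $\ell^\gamma(t)=\ell(\theta)-\frac\gamma2\|\nabla\ell(\theta)\|^2$ and $\nabla\ell^\gamma(t)=\nabla\ell(\theta)$. By (1) and a change of variables,
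$$Z_\gamma\rho_\gamma=e^{-P_\gamma-\Phi},\qquad \Phi(t)=\ell^\gamma(t)-F(XT^{-1}(t)).\tag{3}$$
It remains to approximate $\Phi$ by a convex function.

Let $s=4\gamma_0/(1-\gamma_0)$. Then $0\preceq S\preceq sI$ and $\mathrm{Tr}\,S\le s\mathsf r$. Differentiation gives
$$g_i:=\partial_iF=S_{ii}\psi'''(\eta_i),\qquad \partial_{ij}F=\mathbf 1_{i=j}S_{ii}\psi''''(\eta_i)+S_{ij}^2\psi'''(\eta_i)\psi'''(\eta_j).$$
The symmetric matrix $(S_{ij}^2)$ has row sums at most $s^2$, hence norm at most $s^2$. Therefore
$$\|g\|_\infty\le\frac s{10},\qquad\|g\|\le\frac{s\sqrt{\mathsf r}}{10},\tag{4}$$
$$|v'\nabla^2F(\eta)v|\le\Big(s+\frac{s^2}{10}\Big)\sum_i\psi''(\eta_i)v_i^2 .\tag{5}$$

**Step 2: exact convexity.** Let $t$ move along a line at constant speed. Put $\theta=T^{-1}(t)$, $\eta=X\theta$ and $a=X\dot\theta$. Differentiating $T(\theta)=t$ twice gives
$$(I-\gamma H)\dot\theta=\dot t,\qquad X\ddot\theta=S\,\big(\psi'''(\eta_i)a_i^2\big)_{i\le n}.$$
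Thus
$$\ddot\Phi=\dot\theta'(H-\gamma H^2)\dot\theta-a'\nabla^2F(\eta)a-\sum_i(Sg)_i\psi'''(\eta_i)a_i^2 ,\tag{6}$$
and by (5),
$$\ddot\Phi\ge\Big(1-\gamma_0-s-\frac{s^2}{10}-\|Sg\|_\infty\Big)\sum_i\psi''(\eta_i)a_i^2 .$$
For $\gamma_0\le1/8$ we have $s\le32\gamma_0/7\le4/7$, so the bracket is at least $1/4-\|Sg\|_\infty$. If also $\gamma_0^4\mathsf r\le1/100$, then $\|Sg\|_\infty\le s^2\sqrt{\mathsf r}/10<0.21$. So $\Phi$ is convex, and we take $U=\Phi$.

Under the row-sum condition of Section 5, write $\Sigma=\gamma XX'$, so that $S=\Sigma(I-\mathrm{diag}(\psi'')\Sigma)^{-1}$. For $\gamma_0\le 1/8$, the absolute row sums of $\Sigma$ are at most $1$, and those of $S$ are at most $4/3$. Again $\|Sg\|_\infty<1/4$.

**Step 3: a convex surrogate.** Suppose that $\gamma_0$ is smaller than a suitable absolute constant. We use a double envelope in the spirit of Lasry and Lions (1986):
$$K(y,\zeta)=\ell(y)+\frac{\|\zeta\|^2}{2\gamma}-F\big(Xy+\sin(X\zeta)\big),$$
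$$U(t)=\sup_\xi\,\inf_\zeta\Big[K(t+\xi,\zeta)-\frac{\|\xi\|^2}{2\gamma}\Big].$$
The sine moves each argument of $F$ by at most $1$, which changes $\psi''$ by a factor of at most $e$. By (4) and (5), the second derivative of $K$ in a direction $(\dot y,\dot\zeta)$ is at least
$$(1-C\gamma_0)\,\dot y'H(Xy)\dot y+\frac{\|\dot\zeta\|^2}\gamma-C\gamma_0\|X\dot\zeta\|^2 .$$
This is nonnegative, because $\|X\|_{\rm op}^2=4\gamma_0/\gamma$. So $K$ is jointly convex. Its infimum over $\zeta$ is convex in $y$, and hence $U$ is convex.

Fix $t=T(\theta)$, write $t+\xi=\theta+v$, and let $g=\nabla F(X\theta)$. Expand $\ell$ at $\theta$ and $F$ at $X\theta$ to first order. By (4), (5) and $|\sin x-x|\le x^2$,
$$K(t+\xi,\zeta)-\frac{\|\xi\|^2}{2\gamma}=\Phi(t)+\frac{\|\zeta\|^2-\|v\|^2}{2\gamma}-\langle X'g,v+\zeta\rangle+R,$$
where $|R|\le\beta(\|v\|^2+\|\zeta\|^2)/(2\gamma)$ and $\beta=C\gamma_0\le1/2$.

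Replace $R$ by its upper bound, and then by its lower bound. In each case the optimizations in $v$ and $\zeta$ are explicit, and their leading terms cancel. We obtain
$$|U(t)-\Phi(t)|\le\frac{\gamma\|X'g\|^2}2\Big(\frac1{1-\beta}-\frac1{1+\beta}\Big)\le C\gamma_0^2\|g\|^2\le C\gamma_0^4\mathsf r .$$

Finally, for $c\le\gamma_0\le1/2$, take $U=\ell^\gamma$. The error is $F$, and $0\le F\le2\gamma\,\mathrm{Tr}\,H\le2\gamma_0\mathsf r\le C\gamma_0^4\mathsf r$. ∎

### 6.2. Proof of Corollary 2

We use three standard facts.

- A log-concave $\mu$ has $C_{\rm P}(\mu)\le C\sigma^2(\mu)$ (Kannan, Lovász and Simonovits 1995; Bobkov 1999).
- An $m$-strongly log-concave $\mu$ has $C_{\rm LS}(\mu)\le1/m$ (Bakry and Émery 1985).
- Changing a log-density by a function of oscillation $a$ changes $C_{\rm P}$, $C_{\rm LS}$ and all variances by a factor of at most $e^a$ (Holley and Stroock 1987).

Apply the first two to the density proportional to $e^{-P_\gamma-U}$. Here $P_\gamma$ is $m/(1+\gamma m)$-strongly convex when $P$ is $m$-strongly convex. The third fact and Theorem 1 transfer the bounds to $\rho_\gamma$. Since $T$ is $1$-Lipschitz, $\sigma^2(\rho_\gamma)\le\sigma^2(\nu_\gamma)$. Since $T^{-1}$ is $2$-Lipschitz, passing to $\nu_\gamma$ costs a factor of $4$. ∎

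### 6.3. A design that encodes a graph

Let $G=(V,E)$ be a graph with $k$ vertices, maximum degree at most $3$, and independence number $\alpha(G)$. We define a set $\mathcal H$ of *hubs*, each carrying a pair $(a_i,\omega_i)\in\mathbb R^V\times\mathbb R$:

- each vertex $j$ has two hubs, $(-e_j,1)$ and $(-3e_j,6)$;
- each edge $jj'$ has one hub, $(e_j+e_{j'},-3)$.

Fix an integer $M$. Each hub $i$ has its own set $\mathcal L_i$ of $M^2$ *leaves*. Let $\mathcal L$ be the set of all leaves and $N=|\mathcal L|$. The coordinates of $\theta$ are indexed by $\{0\}\cup V\cup\mathcal L$, and
$$\ell(\theta)=\sum_{i\in\mathcal H}\psi\Big(2\langle a_i,\theta_V\rangle+\frac{\omega_i}M\sum_{l\in\mathcal L_i}\theta_l\Big)+\sum_{l\in\mathcal L}\psi\Big(\theta_l-\frac{8\theta_0}N\Big).\tag{7}$$
Every column of this design has $\ell_1$-norm at most $14$. Its operator norm is at most $2\sqrt{21}+6+1+8<25$.

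To fix $L$ and the size of the design, we *pad* it. Add one coordinate $\theta_*$ and one term $\psi(\kappa\theta_*)$, where $\kappa\ge25$ is an integer. Then add zero rows and columns to reach size $n\times n$, which is possible when $M\ge2$ and $n\ge5kM^2$. The padded design has $L=\kappa^2/4$. Under a product prior, the added coordinates are independent of the others for both $\check\Pi$ and $\check\Pi_\gamma$. We ignore them in this subsection.

Set
$$A=\frac3{32}M\gamma^2 .$$

**H1.** *We have $A\ge A_0$, a large absolute constant, and $\gamma\le A^{-5}$. The $\delta_j$ are a priori independent. Their inclusion probability is $q\in[e^{-\sqrt A},1]$ on $\{0\}\cup V$, and $q'\in[0,1/N]$ on $\mathcal L$.*

Under H1, $N\ge kA^2\gamma^{-4}\ge A^{22}$. The choice $(q,q')=(1,0)$ amounts to conditioning on the model $\delta^G=\mathbf 1_{\{0\}\cup V}$.

Write $\bar\theta=\theta_\delta$, $\xi=\theta-\bar\theta$ and $y=2\bar\theta_V/A$. Define
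$$\phi_1(x)=|x|-x\psi'(A(1-x))-3x\psi'(3A(2-x)),\qquad\phi_2(x)=x\psi'(A(x-3)),$$
$$\mathcal E(y)=\sum_{j\in V}\phi_1(y_j)+\sum_{jj'\in E}\phi_2(y_j+y_{j'}).$$
Let $\varpi$ be the product over $j\in V$ of the measures $\frac{qA}2dy_j+(1-q)\mathsf{Dirac}_0$.

**Lemma 5.** *Under H1, the law of $y$ under $\check\Pi_\gamma$ is proportional to $e^{-A\mathcal E(y)+b(y)}\varpi(dy)$, where $|b(y)|\le Ck$.*

*Proof.* **Step 1: tangent lines.** Let $f(t,w)=\psi(t+w)-w\psi'(t+w)$. Then
$$0\le\psi(t)-f(t,w)\le w^2/8,\qquad 0\le f(t,w)-t\psi'(t+w)\le\log2,\tag{8}$$
$$|f(t+t',w+w')-f(t,w)|\le(1+|w|)(|t'|+|w'|).\tag{9}$$
The first bound follows from $\partial_wf=-w\psi''(t+w)$. The second holds because $\psi(x)-x\psi'(x)$ is the entropy of $\mathbf{Ber}(\psi'(x))$. For (9), changing the second argument costs at most $(|w|+|w'|)\min(1,|w'|)$, and $|\partial_tf(t,w)|\le1+|w|$.

The minimization in (1) separates over coordinates, and $|\partial_j\ell|\le14$. Each active coordinate therefore contributes between $2|\theta_j|-128\gamma$ and $2|\theta_j|$.

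Let $Q$ be the prior in which every point mass is replaced by $\mathbf N(0,\gamma)$. From (2),
$$\frac{d\check\Pi_\gamma}{dQ}\propto\exp\Big(-\sum_if(\langle x_i,\bar\theta\rangle,\langle x_i,\xi\rangle)+R_0\Big),\qquad0\le R_0\le\|\delta\|_0,\tag{10}$$
where the sum runs over all rows.

Put $\tau=-8\bar\theta_0/N$ and $W_i=M^{-1}\sum_{l\in\mathcal L_i}\xi_l$. By (9), the exponent in (10) equals
$$-\sum_{i\in\mathcal H}f(A\langle a_i,y\rangle,A\omega_i)-\sum_{l\in\mathcal L}f(\tau+\bar\theta_l,\xi_l)+R,$$
where $|R|\le C(k+R_1+R_2+R_3)$ and
$$R_1=\sum_{l}(\delta_l+\gamma^2|\bar\theta_l|),\qquad R_2=\xi_0^2+\frac1N\sum_l\xi_l^2+A\sum_{j\in V}|\xi_j|,\qquad R_3=A\sum_{i\in\mathcal H}|W_i-A| .$$

Let $\bar{\mathbb E}$ denote expectation under the probability measure proportional to $\exp(-\sum_lf(\tau+\bar\theta_l,\xi_l))\,Q$. Under this measure the vertex variables keep their $Q$-law and are independent of the rest. We shall show that, for each fixed $\lambda>0$ and $A_0$ large enough in terms of $\lambda$,
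$$\bar{\mathbb E}[e^{\lambda R_m}\mid y]\le e^{C_\lambda k},\qquad m=1,2,3.\tag{11}$$

This suffices. Hölder's and Jensen's inequalities, with $\lambda$ an absolute constant, give $|\log\bar{\mathbb E}[e^R\mid y]|\le Ck$. The $Q$-law of $y$ is $e^{-A\|y\|_1}\varpi(dy)$. The second part of (8) then yields the lemma.

**Step 2: the leaves.** Given $(\delta_0,\theta_0)$, the pairs $(\delta_l,\theta_l)$ are i.i.d. Their unnormalized law is
$$\begin{cases}q'\,e^{-2|x|+\psi(\tau)-\psi(\tau+x)}dx&\text{on }\delta_l=1,\\ (1-q')\,e^{\psi(\tau)-f(\tau,x)}\,\mathbf N(0,\gamma)(dx)&\text{on }\delta_l=0.\end{cases}$$
The first density is at most $q'e^{-|x|}$. By (8), the total mass $Z(\tau)$ lies in $[1-q',2q'+e^\gamma]$, so
$$1/4\le Z(\tau)^N\le e^{2+\gamma N}.\tag{12}$$
It follows that $\bar{\mathbb E}e^{\lambda R_1}\le(1+8e^\lambda q')^N\le C_\lambda$.

Again by (8), the law of $\xi_l$ is dominated, apart from an atom at $0$, by $C\,\mathbf N(0,2\gamma)$. Given $(\delta,\bar\theta)$, the variables $\xi_0$ and $\xi_j$, $j\in V$, are independent of each other and of the leaves, and each is zero or $\mathbf N(0,\gamma)$. Since $A^2\gamma\le1$, this proves (11) for $m=2$.

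Next we compute $\mu(\tau)=\bar{\mathbb E}[\xi_l\mid\tau]$. If $x$ has density proportional to $\exp(-x^2/(2\gamma)-f(\tau,x))$, integration by parts gives
$$\mathbb Ex=\gamma\,\mathbb E[x\psi''(\tau+x)],\qquad\mathbb Ex^2=\gamma+\gamma\,\mathbb E[x^2\psi''(\tau+x)] .$$
Hence $\mathbb Ex^2=\gamma+O(\gamma^2)$. Expanding $\psi''$ in the first identity and using $\mathbb E|x|^3\le C\gamma^{3/2}$, we get
$$(1-\gamma\psi''(\tau))\,\mathbb Ex=\gamma^2\psi'''(\tau)+O(\gamma^{5/2}).$$
A leaf is active with probability at most $C/N\le C\gamma^4$. So $\mu(\tau)=\gamma^2\psi'''(\tau)+O(\gamma^{5/2})$, uniformly in $\tau$.

Let $\tau_\star=-\log3$. Then $\psi'(\tau_\star)=1/4$ and $\psi'''(\tau_\star)=3/32$. With $\Delta=|\tau-\tau_\star|$, we obtain $|M\mu(\tau)-A|\le CA(\Delta+\sqrt\gamma)$. Thus
$$R_3\le A\sum_{i\in\mathcal H}|W_i-M\mu(\tau)|+CA^2k\Delta+Ck .$$
Given $\tau$, the variables $W_i-M\mu(\tau)$ are independent, centered and sub-Gaussian with parameter $C\sqrt\gamma$. So the first sum has exponential moment at most $e^{C_\lambda k}$. It remains to bound $\bar{\mathbb E}e^{\lambda A^2k\Delta}$.

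**Step 3: concentration of $\tau$.** Let
$$\Lambda(\tau)=\psi(\tau)+\frac{|\tau|}4-\psi(\tau_\star)-\frac{|\tau_\star|}4 .$$
The law of $\tau$ is proportional to
$$Z(\tau)^Ne^{-N\Lambda(\tau)}\Big[\frac{qN}8d\tau+(1-q)\mathsf{Dirac}_0\Big].$$
The function $\Lambda$ is convex and $2$-Lipschitz, with $\Lambda(\tau_\star)=\Lambda'(\tau_\star)=0$ and $\Lambda''(\tau_\star)>0$. Integrating over $\Delta\le1/N$ and using (12) shows that the total mass is at least $cq$.

The region $\Delta\le A^{-2}$ contributes at most $e^{\lambda k}$ to the expectation. On its complement, $N\Lambda\ge cA^{-2}N\Delta$. There, each of $\gamma N$, $\log(1/q)$ and $\lambda A^2k\Delta$ is at most $A^{-3}N\Delta$. So the complement contributes at most
$$C\int_{\Delta>A^{-2}}e^{-cA^{-2}N\Delta}\,[N\,d\tau+\mathsf{Dirac}_0]\le CA^2e^{-cA^{-4}N}\le C .$$
This proves (11) for $m=3$. ∎

The function $\phi_1$ has wells just below $1$ and $2$, of depths about $3$ and $4$. The function $\phi_2$ penalizes adjacent vertices that both occupy the deeper well. To quantify this, put
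$$\chi(x)=(1-2|x-2|)_+,\qquad\Gamma(y)=\sum_{j\in V}\chi(y_j)-\sum_{jj'\in E}\chi(y_j)\chi(y_{j'}).$$
We always have $\Gamma\le\alpha(G)$. Indeed, $\Gamma$ is affine in each $\chi(y_j)\in[0,1]$, so these values can be rounded to $0$ or $1$ without decreasing it. Deleting one endpoint of each edge inside the resulting set leaves an independent set of size at least $\Gamma(y)$.

**Lemma 6.** *Under H1, for every $\beta>0$,*
$$\check\Pi_\gamma\big(\Gamma(y)\le\alpha(G)-\beta k\big)\le\exp\big(-k(\beta A-C\sqrt A)\big).$$

*Proof.* The following lower bounds come directly from the definition of $\phi_1$.

| Range of $x$ | $(-\infty,0]$ | $[0,1]$ | $[1,6/5]$ | $[6/5,2]$ | $[2,3]$ | $[3,\infty)$ |
|---|---|---|---|---|---|---|
| $\phi_1(x)\ge$ | $-x$ | $-3x$ | $-5x/2$ | $-2x-2e^{-A/5}$ | $-x$ | $x/2$ |

Hence $\phi_1(x)\ge-3-\chi(x)+(|x|-C)/A$. Also, $\phi_2\ge-1/A$ everywhere and $\phi_2\ge3/2$ on $[3,\infty)$. Since $\chi(x)\chi(x')>0$ forces $x+x'>3$, we have $\phi_2(x+x')\ge\chi(x)\chi(x')-1/A$. Therefore
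$$A\mathcal E(y)\ge-A(3k+\Gamma(y))+\|y\|_1-Ck .$$
As $\int e^{-\|y\|_1}d\varpi\le(A+1)^k$, the integral of $e^{-A\mathcal E}$ over the event in the lemma is at most
$$\exp\big(A(3k+\alpha(G)-\beta k)+Ck\log A\big).$$

Now let $J$ be a maximum independent set. Consider the box on which $1+\mathbf 1_J(j)-y_j\in[A^{-1/2},2A^{-1/2}]$ for all $j$. On this box,
$$\phi_1(y_j)\le-3-\mathbf 1_J(j)+CA^{-1/2},$$
and each edge term is at most $3e^{-\sqrt A}$. The box has $\varpi$-measure at least $q^k\ge e^{-k\sqrt A}$. Thus
$$\int e^{-A\mathcal E}d\varpi\ge\exp\big(A(3k+\alpha(G))-Ck\sqrt A\big).$$
Divide the two estimates and apply Lemma 5. ∎

From here we follow two ideas familiar from the hard-core model: bipartite expanders create bottlenecks, and sampling at high fugacity finds large independent sets (Luby and Vigoda 1999; Dyer, Frieze and Jerrum 2002).

### 6.4. Proof of Theorem 3

Let $A_1$ be a large absolute constant, and fix an integer $\kappa\ge25$ with $2\kappa^{-2}\le(2A_1)^{-5}$. Put
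$$\gamma=4\gamma_0/\kappa^2,\qquad M=\lceil32A_1/(3\gamma^2)\rceil .$$
Then $A\in[A_1,2A_1]$, and H1 holds with $(q,q')=(1,0)$. Let $k$ be the largest multiple of $4$ with $5kM^2\le n$. Under the hypothesis of the theorem, $k$ is large and $k\ge c\gamma_0^4n$.

For every large even order, there is a $3$-regular graph whose adjacency eigenvalues, apart from the simple eigenvalue $3$, lie in $[-2.9,2.9]$ (Friedman 2008). Let $G$ be the bipartite double cover of such a graph on $k/2$ vertices. We use the padded design (7) and the model $\delta^G$.

**The Poincaré constant.** Let $B$ be the adjacency matrix of $G$, and let $\varsigma\in\{\pm1\}^V$ indicate its two sides. Then $B\varsigma=-3\varsigma$, and $B\succeq-2.9I$ on $\varsigma^\perp$. Put $v_j=2\chi(y_j)-1$ and $\mathsf m=\langle v,\varsigma\rangle/k$. By regularity,
$$\begin{aligned}\Gamma(y)&\le\frac13\sum_{jj'\in E}\big[\chi(y_j)+\chi(y_{j'})-2\chi(y_j)\chi(y_{j'})\big]\\&=\frac k4-\frac{v'Bv}{12}\le\frac k4+\frac k{12}\,(2.9+0.1\,\mathsf m^2).\end{aligned}$$
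So $|\mathsf m|\le1/2$ implies $\Gamma\le k/2-k/160\le\alpha(G)-k/160$. By Lemma 6, $\nu_\gamma(|\mathsf m|\le1/2)\le e^{-k}$.

Let $\varphi=\max(-1,\min(1,2\mathsf m))$. Exchanging the two sides of the cover permutes the coordinates, preserves $\nu_\gamma$ and changes the sign of $\varphi$. Thus $\varphi$ has mean zero and variance at least $1-e^{-k}$. Its gradient in $\theta$ has norm at most $16/(A\sqrt k)\le1$, and vanishes where $|\mathsf m|>1/2$. Hence $C_{\rm P}(\nu_\gamma)\ge e^k-1$.

**The defect.** Let $y'=2(T(\theta))_V/A$, so that $\|y'-y\|_\infty\le28\gamma/A\le1/200$. Let $p_x$ be the probability that $\|y'-x\mathbf 1\|_\infty\le1/100$.

On the cubes of half-width $3/200$ around $x\mathbf 1$, for $x=0.9,\ 1.1,\ 1.3$, the function $\mathcal E/k$ is within $0.05$ of $-2.7,\ -2.2,\ -2.6$ respectively. Lemma 5 gives
$$p_{1.1}\le e^{Ck-0.35Ak}\sqrt{p_{0.9}\,p_{1.3}} .$$
On the other hand, the Prékopa–Leindler inequality, applied to a log-concave approximant of $\rho_\gamma$, gives
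$$p_{1.1}\ge e^{-2\mathsf D(\rho_\gamma)}\sqrt{p_{0.9}\,p_{1.3}} .$$
So $\mathsf D(\rho_\gamma)\ge k$ when $A_1$ is large.

**The moments.** Formula (10) also holds for the padded design, since the added coordinates are inactive. By (8), the sum in (10) lies between $-\|\xi\|^2/(4\gamma)$ and $\ell(\bar\theta)\le n\log2+14\|\bar\theta\|_1$. By Jensen's inequality, the normalizing constant in (10) is at least $e^{-Cn}$. Therefore
$$\frac{d\nu_\gamma}{dQ}\le e^{Cn+\|\xi\|^2/(4\gamma)},\qquad\int e^{\|\theta\|_1}d\nu_\gamma\le e^{Cn}.$$
This gives $\sigma^2(\nu_\gamma)\le Cn^2$. The same argument with $\xi=0$ applies to $\check\Pi(\cdot|\delta^G)$. That measure is log-concave, so its Poincaré constant is at most $Cn^2$. ∎

### 6.5. Proof of Theorem 4

We use the following result of Berman and Karpinski (1999). There is $\beta_0>0$ such that, given a graph of maximum degree $3$ on $k$ vertices and an integer $k_0$, it is NP-hard to distinguish $\alpha(G)\ge k_0$ from $\alpha(G)\le k_0-\beta_0k$.

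We may assume that $\varepsilon\le1/4$ and that $k$ is large. Put $n=k^{\lceil1/\varepsilon\rceil}$. Choose integers $\kappa$ and $M$ such that
$$\gamma=\frac{4\gamma_0(n)}{\kappa^2}\asymp n^{-1/4+\varepsilon/2},\qquad A\asymp\log^3n .$$
Then $\kappa^2\ge cn^{\varepsilon/2}$ and $5kM^2\le Cn^{1-\varepsilon}\log^6n\le n$. So the padded design exists, satisfies $\gamma L=\gamma_0(n)$, and is computable in polynomial time. Assumption H1 holds with $(q,q')=(1,0)$ for part 1, and with $q=q'=n^{-u}$ for part 2.

Run the supposed sampler, compute $y$ from its output, and accept if $\Gamma(y)>k_0-\beta_0k$. If $\alpha(G)\le k_0-\beta_0k$, we never accept, because $\Gamma\le\alpha(G)$.

Suppose instead that $\alpha(G)\ge k_0$. By Lemma 6, an exact draw has $\Gamma>k_0-\beta_0k/2$ with probability at least $1-e^{-k}$. A perturbation of size $1/n$ leaves $\delta$ unchanged and changes $\Gamma$ by at most $C\sqrt k/n$. So we accept with probability at least $1/3$. Hence $\mathsf{NP}=\mathsf{RP}$.

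It remains to check the promise in part 2, for the model $\delta=e_0$. Every column other than column $0$ has at most five nonzero entries. Every term of $\ell(\theta_0^+e_0)$ is at most $\log2$, and is at most the corresponding term of $\ell(\theta_0e_0)$. So if $\theta$ has $s$ nonzero coordinates besides $\theta_0$, then
$$e^{-\ell(\theta)}\le32^s\,e^{-\ell(\theta_0^+e_0)} .$$

Let $I=\int e^{-\ell(xe_0)}p(x)\,dx$. With $\Lambda$ as in the proof of Lemma 5,
$$I\,e^{\ell(0)}=e^{N\Lambda(0)}\,\frac N8\int e^{-N\Lambda(\tau)}d\tau\ge ce^{cN}.$$
Since $N\ge\gamma^{-4}\ge c\sqrt n$, we have $e^{-\ell(0)}\le nq^2I$ for large $n$.

The unnormalized posterior mass of $\delta=e_0$ is $q(1-q)^{n-1}I\ge qI/2$. The total mass of all other models is at most
$$e^{-\ell(0)}+\big[(1+31q)^{n-1}-(1-q)^{n-1}\big]\big(e^{-\ell(0)}+qI\big)\le Cnq\cdot qI .$$
Therefore $\check\Pi(\delta=e_0)\ge1-Cn^{1-u}$. ∎
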